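\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pfail}{P_{\mathrm{fail}}}

\begin{document}

\title{Probabilistic Label Spreading:\\ A Short Consistency Proof with a Smaller Annotation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}

\begin{abstract}
Soft labels record how annotators disagree, but measuring them point by point is expensive. Probabilistic label spreading estimates them by diffusing single annotations over a neighborhood graph. Klees et al.\ showed that all $n$ estimates are accurate with high probability for a budget of order $n^{1-1/(2(d+1))}\log n$, where $d$ is the feature dimension. We give an elementary proof of their theorem that takes about one page. The mean length of a random walk bounds the bias, and one exponential moment handles all randomness in the annotations. With the same assumptions and parameters, the argument lowers the budget to order $n^{1-1/(d+1)}\log n$, and this exponent is optimal for these parameters.
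\end{abstract}

\section{Introduction}

When an image is ambiguous, the distribution of the answers that annotators give is more informative than any single answer. Estimating this distribution separately for each image takes many queries per image. Probabilistic label spreading (PLS), due to Klees et al.~\cite{klees}, instead shares every answer among similar images. The main theorem of~\cite{klees} guarantees that this recovers all soft labels simultaneously, although the fraction of annotated points tends to zero.

The PLS estimate is a ratio of two random sums. The proof in~\cite{klees} cuts these sums at the boundary of a small ball and controls the pieces separately. It needs six tail estimates (two Chernoff, three Bernstein and one Hoeffding bound), an operator norm estimate for the weights, and a final rescaling of constants. We ask: \emph{How much of this is needed to prove the guarantee?}

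Neither the cut nor the separate estimates turn out to be necessary. After multiplication by the denominator, a deviation of the ratio becomes the event that one i.i.d.\ sum with negative mean is nonnegative. Markov's inequality bounds the probability of that event. Our contributions are these:
\begin{itemize}[left=0pt]
\setlength\itemsep{0em}
\item We prove the consistency theorem of~\cite{klees} from the geometric series and two applications of Markov's inequality.
\item The same proof gives a polynomially smaller budget and uses no upper bound on the feature density.
\item Separately from that proof, we show that the new budget exponent is sharp, and we carry the guarantee over to the symmetric normalization used in practice.
\end{itemize}

\section{Related Work}

\textbf{Spreading of Soft Labels.}
PLS builds on the label spreading algorithm of Zhou et al.~\cite{zhou}. Subsequent work accelerates the solver~\cite{amels} and applies PLS to object detection~\cite{detection}. We know of no proof of the consistency theorem other than the one in~\cite{klees}, which is the closest earlier work. From it we keep the parameters, the normalized Neumann series, the use of a minimum degree, and the observation that short paths join similar soft labels. Bounding a second moment by the largest weight is also done there.

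\textbf{Random Walks and Graph Regression.}
It is standard to read a graph resolvent as a random walk of geometric length; see, e.g., \cite{avrachenkov}. Calder, Slep\v{c}ev and Thorpe~\cite{calder} control Laplacian learning with few noiseless labels through the distance traveled by a stopped walk. Our bias bound is an elementary instance of that idea. Garc\'ia Trillos and Murray~\cite{trillos} use a maximum principle to prove uniform rates when every point carries a noisy label. These two analyses concern estimators other than the PLS ratio.

\textbf{Local Averages and Ratios.}
The principle that small, localized weights yield consistency goes back to Stone~\cite{stone}. Replacing a ratio by a linear combination of its numerator and denominator is the device behind Fieller's method~\cite{fieller,franz}, and our tail estimates use the exponential moment method~\cite{chernoff}. These tools are classical. Our contribution is to combine them so that most of the analysis of PLS disappears.

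\section{Method}
\label{sec:method}

\textbf{Task Description.}
We work in the setting of the consistency proof in~\cite{klees}. Features $x_1,\ldots,x_n$ are drawn independently from a density $p_X$ on $\mathcal X\subset\RR^d$. The soft label $p_i=P_{Y|X=x_i}$ is a probability vector on $C\ge2$ classes. Given the features, we observe $m$ independent annotations $(i_s,y_s)$. The index $i_s$ is uniform on $\{1,\ldots,n\}$, and $y_s$ is the one-hot vector of a class drawn from $p_{i_s}$. All vector norms are Euclidean.

\textbf{Probabilistic Label Spreading.}
Join two distinct points if their distance is less than $h$. Let $W$ be the adjacency matrix, $N_i$ the degree of $x_i$, and $D=\operatorname{diag}(N_1,\ldots,N_n)$. As in the proof in~\cite{klees}, let $S=D^{-1}W$. At an isolated vertex we put $S_{ii}=1$, so that $S$ is always stochastic. For a spreading intensity $\alpha\in(0,1)$, set
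\begin{equation}\label{eq:kernel}
\varphi=(1-\alpha)(I-\alpha S)^{-1}=\sum_{k\ge0}(1-\alpha)\alpha^kS^k .
\end{equation}
The PLS estimate is
\begin{equation}\label{eq:estimate}
\hat p_q=\frac{\sum_{s=1}^m\varphi_{q,i_s}\,y_s}{\sum_{s=1}^m\varphi_{q,i_s}},
\end{equation}
or the uniform distribution if the denominator vanishes. The implementation in~\cite{klees} normalizes by $D^{-1/2}WD^{-1/2}$ instead. We cover that normalization in Appendix~\ref{app:symmetric}.

\textbf{PAC Learnability.}
The assumptions are those of~\cite{klees}. The map $x\mapsto P_{Y|X=x}$ is $L_y$-Lipschitz with $L_y>0$. The set $\mathcal X$ is a valid region, a notion adapted from~\cite{luxburg}. Thus $0<p_{\min}\le p_X\le p_{\max}<\infty$ on $\mathcal X$, and there are $\rho,r_0>0$ with
\[
\operatorname{vol}(B_r(x)\cap\mathcal X)\ge\rho\,\eta_d\,r^d
\qquad(x\in\mathcal X,\ 0<r<r_0),
\]
where $\eta_d$ is the volume of the unit ball. Valid regions are also connected, which we do not use.

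Two probability vectors are at distance at most $\sqrt2$, so only tolerances $0<\varepsilon<\sqrt2$ are of interest. With $\gamma=1/(d+1)$, the parameters of~\cite{klees} are\footnote{The minus sign in the exponent of $\alpha_n$ is missing in the statement in~\cite{klees}, but present in the proof.}
\begin{equation}\label{eq:parameters}
\alpha_n=1-n^{-\gamma},\qquad
h_n=\frac{\varepsilon}{3L_y\big\lceil\log_{\alpha_n}\frac{\varepsilon}{12\sqrt2}\big\rceil}.
\end{equation}
Note that $h_n\to0$. We abbreviate
\[
\Pfail=P\big(\exists\,q\in\{1,\ldots,n\}:\|\hat p_q-p_q\|>\varepsilon\big).
\]

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<\sqrt2$ and choose the parameters~\eqref{eq:parameters}. There is $\zeta>0$, depending only on $\varepsilon,p_{\min},\rho,d,C,L_y$, such that for all $n\ge2$ with $h_n<r_0$ and all $m\ge1$,
\begin{equation}\label{eq:main}
\Pfail\le3nC\exp\Big(-\zeta\,\frac{\min\{m,n\}}{n^{1-\gamma}}\Big).
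\end{equation}
In particular, the following hold.

(a) For every $\delta\in(0,1)$, any budget $m_n\ge\frac2\zeta n^{1-\gamma}\log n$ gives $\Pfail\le\delta$ for all sufficiently large $n$.

(b) For every $m\le n^{1+\gamma/2}$,
\begin{equation}\label{eq:original}
\Pfail\le12nC\exp\Big(-\zeta\,\frac{m}{n^{1-\gamma/2}}\Big).
\end{equation}
\end{theorem}

Theorem~1 of~\cite{klees} asserts $\Pfail\le\delta$ and~\eqref{eq:original} for large $n$ and a budget of order $n^{1-\gamma/2}\log n$. Any such budget eventually meets the conditions of both (a) and (b), so that theorem follows. The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:proof}.

\section{Limitations}

The budget condition in~\cite{klees} combines the words ``at least'' with an $O$-symbol, so one may ask about much larger budgets. Our bound~\eqref{eq:main} and the guarantee $\Pfail\le\delta$ hold for all of them. The particular formula~\eqref{eq:original} cannot, because annotations elsewhere do not help an isolated vertex. It follows from~\eqref{eq:main}, with an adjusted $\zeta$, whenever $m_n=O(n^{1+\gamma/2})$, and it is false in general beyond this range (Appendix~\ref{app:sharp}).

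Like the analysis in~\cite{klees}, ours concerns unweighted radius graphs rather than weighted $k$-NN graphs. We have not optimized the constants or the logarithmic factor. Parameters other than~\eqref{eq:parameters} may permit smaller budgets.

\section{Conclusion}

The consistency of PLS rests on two properties of its weights: each weight is small, and the weighted mean of the true soft labels is close to the target. Both can be read off the series~\eqref{eq:kernel}. Once the denominator is cleared, one exponential moment turns them into a uniform guarantee. This shortens the proof and identifies $1-1/(d+1)$ as the correct budget exponent for the parameters of~\cite{klees}.

\onecolumn
\appendix

Section~\ref{app:proof} contains the complete proof of Theorem~\ref{thm:main}. Sections~\ref{app:sharp} and~\ref{app:symmetric} are complements on which that proof does not depend.

\subsection{Consistency Proof}
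\label{app:proof}

\begin{tcolorbox}
\begin{center}\textbf{Idea / Motivation}\end{center}
Put $T=n^\gamma=1/(1-\alpha_n)$. Row $q$ of $\varphi$ is the law of the endpoint of a walk from $x_q$ that takes $T-1$ steps on average. Degrees are at least of order $T$ (Step~1). Hence every weight is $O(1/T)$, while the bias is at most the mean number of steps times $L_yh_n$ (Step~2). Clearing the denominator in~\eqref{eq:estimate} reduces the rest to the sign of an i.i.d.\ sum (Step~3).
\end{tcolorbox}

Write $\alpha=\alpha_n$, $h=h_n$, $T=n^\gamma$ and $\Lambda=\log(12\sqrt2/\varepsilon)>1$. Since $1/T\le\log(1/\alpha)\le1/(T-1)$, the ceiling $\lceil\Lambda/\log(1/\alpha)\rceil$ in~\eqref{eq:parameters} lies between $T-1$ and $2\Lambda T$. Therefore
\begin{equation}\label{eq:h}
\frac{\varepsilon}{6L_y\Lambda T}\le h\le\frac{\varepsilon}{3L_y(T-1)}.
\end{equation}
Our constants are
\[
a=\frac{p_{\min}\,\rho\,\eta_d}{8}\Big(\frac{\varepsilon}{6L_y\Lambda}\Big)^d,
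\qquad
\zeta=\frac{\varepsilon^2}{64\,C\,(1+1/a)}\le a .
\]

\textbf{Step 1 -- All degrees are large}

Given $x_q$, the other points are its neighbors independently, each with probability at least $\mu=p_{\min}\rho\eta_dh^d$. By~\eqref{eq:h} and $n-1\ge n/2=T^{d+1}/2$, we have $(n-1)\mu\ge4aT$. Markov's inequality and $1-e^{-1}\ge1/2$ give
\[
P(N_q\le aT)\le e^{aT}\,\EE\, e^{-N_q}\le e^{aT}(1-\mu/2)^{n-1}\le e^{-aT}.
\]
So all degrees exceed $aT$, except with probability at most $ne^{-aT}$. In Steps~2 and~3 we condition on features with this property.

\textbf{Step 2 -- Bounding the weights and the bias}

By~\eqref{eq:kernel}, $\varphi$ is a mixture of the stochastic matrices $S^k$, so its rows sum to one. The term $k=0$ has coefficient $1/T$. For $k\ge1$, each entry of $S^k=S^{k-1}S$ is an average of entries of $S$, and hence at most $1/(aT)$. Thus
\begin{equation}\label{eq:weights}
0\le\varphi_{q,j}\le b:=\frac{1+1/a}{T}.
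\end{equation}
If $(S^k)_{q,j}>0$, then a walk of $k$ edges joins $x_q$ to $x_j$, so $\|p_j-p_q\|\le kL_yh$. By~\eqref{eq:h}, the probability vector $\bar p_q=\sum_j\varphi_{q,j}\,p_j$ therefore satisfies
\begin{equation}\label{eq:bias}
\|\bar p_q-p_q\|\le\sum_{k\ge0}(1-\alpha)\alpha^k\,kL_yh=(T-1)L_yh\le\frac\varepsilon3 .
\end{equation}

\textbf{Step 3 -- Clearing the denominator}

Let $t=\varepsilon/(2\sqrt C)\le1$. For a vertex $q$, a class $c$ and a sign $\sigma\in\{-1,1\}$, consider the i.i.d.\ variables
\[
Z_s=\varphi_{q,i_s}\big(\sigma(y_s^c-\bar p_q^{\,c})-t\big),\qquad s=1,\ldots,m.
\]
Since $i_s$ is uniform, $\EE[\varphi_{q,i_s}]=1/n$ and $\EE[\varphi_{q,i_s}y_s]=\bar p_q/n$. Together with~\eqref{eq:weights}, this yields
\[
\EE Z_s=-\frac tn,\qquad |Z_s|\le2\varphi_{q,i_s}\le2b,\qquad \EE Z_s^2\le\frac{4b}n .
\]
Take $\lambda=t/(8b)$, so that $|\lambda Z_s|\le1$. Using Markov's inequality and $e^z\le1+z+z^2$ for $|z|\le1$, we get
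\begin{equation}\label{eq:tail}
P\Big(\sum_{s=1}^mZ_s\ge0\Big)
\le\big(\EE\, e^{\lambda Z_1}\big)^m
\le\Big(1-\frac{\lambda t}n+\frac{4\lambda^2b}n\Big)^m
=\Big(1-\frac{t^2}{16bn}\Big)^m
\le e^{-\zeta mT/n}.
\end{equation}

\textbf{Step 4 -- Conclusion}

Suppose that $\sum_sZ_s<0$ for all $2nC$ triples $(q,c,\sigma)$. Then every denominator in~\eqref{eq:estimate} is positive, because otherwise the corresponding sums would be zero. Dividing by the denominator gives $|\hat p_q^{\,c}-\bar p_q^{\,c}|<t$ for all $q$ and $c$. By~\eqref{eq:bias}, $\|\hat p_q-p_q\|\le\sqrt C\,t+\varepsilon/3<\varepsilon$ for all $q$. A union bound with Step~1 and~\eqref{eq:tail} now shows that
\[
\Pfail\le ne^{-aT}+2nC\,e^{-\zeta mT/n}\le3nC\,e^{-\zeta\min\{m,n\}T/n},
\]
which is~\eqref{eq:main}. In case (a), the right-hand side is at most $3C/n$ for large $n$. In case (b), we have $\min\{m,n\}\ge mn^{-\gamma/2}$, which gives~\eqref{eq:original}. \hfill$\square$

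\subsection{Sharpness of the Budget Conditions}
\label{app:sharp}

\begin{proposition}
Let the features be uniform on $[0,1]^d$. Take $C=2$, $\varepsilon=1/2$, $L_y=1$ and the parameters~\eqref{eq:parameters}.
\begin{enumerate}[label=(\roman*)]
\item If all soft labels equal $(\frac12,\frac12)$ and $m_n=o(n^{1-\gamma})$, $m_n\ge1$, then $\Pfail\to1$.
\item If all soft labels equal $(1,0)$ and $m_n/n^{1+\gamma/2}$ is unbounded, then for every $\zeta>0$ the bound~\eqref{eq:original} fails for infinitely many $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At $q=i_1$, the first annotation has weight $\varphi_{q,q}\ge n^{-\gamma}$. The total weight of the others has mean $(m_n-1)/n=o(n^{-\gamma})$. By Markov's inequality, $\hat p_q-y_1\to0$ in probability. But $\|y_1-p_q\|=1/\sqrt2>\varepsilon$.

(ii) By~\eqref{eq:h}, the point $x_1$ is isolated with probability at least $(1-\eta_dh^d)^{n-1}=e^{-O(n^\gamma)}$ for large $n$. Independently, it is never queried with probability $(1-1/n)^{m_n}\ge e^{-2m_n/n}$. If both events occur, $\hat p_1$ is uniform and has error $1/\sqrt2$. Hence $\Pfail\ge\exp(-O(n^\gamma)-2m_n/n)$. Along a subsequence with $m_n/n^{1+\gamma/2}\to\infty$, each of $n^\gamma$, $m_n/n$ and $\log(12nC)$ is $o(m_n/n^{1-\gamma/2})$. This contradicts~\eqref{eq:original}.
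\end{proof}

\subsection{Symmetric Normalization}
\label{app:symmetric}

The proof in~\cite{klees} treats only $S=D^{-1}W$. Our Steps~3 and~4 apply to any stochastic weight matrix that is determined by the features and satisfies bounds of the form~\eqref{eq:weights} and~\eqref{eq:bias}. This lets us treat $\tilde S=D^{-1/2}WD^{-1/2}$ as well. For the bias we use the exponential weighting of Combes and Thomas~\cite{combes}.

\begin{proposition}
With $\tilde S$ in place of $S$, Theorem~\ref{thm:main} holds for all sufficiently large $n$, with a constant $\zeta$ that also depends on $p_{\max}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:h}, $np_{\max}\eta_dh^d\le a'T$ for a constant $a'$. Thus $\EE\, e^{N_q}\le e^{2a'T}$ and $P(N_q\ge(2a'+a)T)\le e^{-aT}$. Together with Step~1, all degrees lie between $aT$ and $\kappa^2aT$, where $\kappa=\sqrt{1+2a'/a}$, except with probability at most $2ne^{-aT}\le nCe^{-aT}$. Fix such features.

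Let $R=(I-\alpha\tilde S)^{-1}$. The estimate is~\eqref{eq:estimate} with the stochastic weights $\tilde\varphi_{q,j}=R_{q,j}/\sum_kR_{q,k}$. Since $\tilde S=D^{1/2}SD^{-1/2}$, we have $R_{q,j}=T\sqrt{N_q/N_j}\,\varphi_{q,j}$. Hence $\tilde\varphi_{q,j}\le\kappa\varphi_{q,j}\le\kappa b$.

For the bias, fix $q$ and put $\theta=T^{-1/2}$, $\psi_j=\theta\|x_j-x_q\|/h$ and $g_j=e^{\psi_j}R_{j,q}\ge0$. On every edge, $|\psi_j-\psi_k|\le\theta\le1$, so $\cosh(\psi_j-\psi_k)\le1+\theta^2$. The matrix $\tilde S$ is symmetric and similar to a stochastic matrix, so its operator norm is at most one. Multiply entry $(j,q)$ of $R=I+\alpha\tilde SR$ by $e^{\psi_j}g_j$, sum over $j$, and symmetrize. As $\alpha=1-\theta^2$, this gives
\[
\|g\|^2=g_q+\alpha\sum_{j,k}\tilde S_{j,k}\cosh(\psi_j-\psi_k)\,g_jg_k\le\|g\|+(1-\theta^4)\|g\|^2 .
\]
Therefore $\|g\|\le T^2\le n$. Since $R$ is symmetric with row sums at least one, $\tilde\varphi_{q,j}\le ne^{-\psi_j}$. By~\eqref{eq:h}, points farther than $\varepsilon/(4L_y)$ from $x_q$ have $\psi_j\ge3(T-1)/(4\sqrt T)$. It follows that
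\[
\sum_j\tilde\varphi_{q,j}\|p_j-p_q\|\le\frac\varepsilon4+\sqrt2\,n^2\exp\Big(-\frac{3(T-1)}{4\sqrt T}\Big)\le\frac\varepsilon3
\]
for large $n$. Steps~3 and~4 now apply with $\kappa b$ and $\zeta/\kappa$ in place of $b$ and $\zeta$.
\end{proof}

Algorithm~1 of~\cite{klees} also divides each column of $R$ by its largest entry, which lies in $[1,\kappa(1+1/a)]$. This changes each $\tilde\varphi_{q,j}$ by at most a constant factor, so the same proof covers that variant.

\end{document}
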